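\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{\bf A short convergence proof for the matrix-free interior point
continuous trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qian, Liao and Sun introduced a matrix-free interior point augmented Lagrangian
trajectory for convex programs with linear constraints. They proved that its
primal part converges to an optimal solution of maximal support, and that its
multipliers converge to a dual optimal solution if a strictly complementary pair
exists. We give a shorter, self-contained proof that uses only their potential
function. The main observation is that a primal coordinate moves monotonically
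while its dual slack is nonzero, and that this keeps the multipliers from
drifting away from a cluster point. The proof does not use strict
complementarity, so that hypothesis can be removed from the theorem.
\end{abstract}

\section{Introduction}

This paper concerns the convex program
\begin{equation}\tag{P}\label{P}
 \min\ f(x)\qquad {\rm s.t.}\quad Ax=b,\quad x_i\ge 0,\ \ i=1,\dots,s,
\end{equation}
with a smooth convex function $f:\R^n\to\R$, a matrix $A\in\R^{m\times n}$ and
$0\le s\le n$. Put $S=\{1,\dots,s\}$ and
\[
 \R^n_{s+}=\{x\in\R^n\mid x_i\ge0,\ i\in S\},\qquad
 \R^n_{s++}=\{x\in\R^n\mid x_i>0,\ i\in S\}.
\]
In terms of the Lagrangian
$\mathcal L(x,y,z)=f(x)+y^T(Ax-b)-\sum_{i\in S}x_iz_i$, the dual problem is
\begin{equation}\tag{D}\label{D}
 \max\ L(y,z):=\inf_x\mathcal L(x,y,z)\qquad
 {\rm s.t.}\quad y\in\R^m,\quad z\in\R^s,\quad z\ge0 .
\end{equation}

Fix $\frac12\le\gamma<1$ and $\sigma_1,\sigma_2>0$. Let $w_i(r)=r^{2\gamma}$ for
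$i\le s$ and $w_i(r)=1$ for $i>s$, and define the dual slack
\[
 z(x,y)=\nabla f(x)+A^Ty+\sigma_1A^T(Ax-b).
\]
Qian, Liao and Sun \cite{QLS} proposed the ordinary differential equation (ODE)
system
\begin{equation}\label{ode}
 \left\{
 \begin{aligned}
  \frac{dx_i}{dt}&=-w_i(x_i)\,z_i(x,y),\quad i=1,\dots,n,
     &\quad x(t_0)&=x^0\in\R^n_{s++},\\
  \frac{dy}{dt}&=\sigma_2(Ax-b), &\quad y(t_0)&=y^0\in\R^m .
 \end{aligned}\right.
\end{equation}
It couples the multiplier update of Hestenes \cite{Hestenes} and Powell
\cite{Powell} with the interior point direction of Tseng et al.\ \cite{TBS}, and
it requires no matrix inversion. Their main result \cite[Theorem 4.3]{QLS} has
three parts.
\begin{itemize}
 \item[(a)] For each optimal solution $(\tilde y,\tilde z)$ of \eqref{D}, all
 cluster points of $y(t)$ are equally far from $\tilde y$.
 \item[(b)] $x(t)$ tends to an optimal solution of \eqref{P}, and no optimal
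 solution has more positive components indexed by $S$ than this limit.
 \item[(c)] If some primal-dual optimal pair is strictly complementary, then
 $y(t)$ and the first $s$ components of the dual slack tend to an optimal
 solution of \eqref{D}.
\end{itemize}
We prove directly that $(x(t),y(t))$ converges. Part (a) then needs no separate
argument, and (c) holds without its hypothesis.

Several of our tools are well established. The potential function is that of
\cite{QLS}, where it is traced to Losert and Akin \cite{LA} and to Qian et al.\
\cite{QLSZ}. It is a Bregman distance \cite{Bregman}. In \cite{ABB}, Alvarez et
al.\ used such distances to prove the convergence of Hessian Riemannian gradient
flows, which keep $Ax=b$ at all times. Centering a Lyapunov function at a
cluster point is a standard device in the spirit of Opial \cite{Opial}, and it
is also used in \cite{QLS}. It is known, too, that the limit of a convergent
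mirror flow is stationary; see \cite[Section 4.3]{ABB} and Chen et al.\
\cite[Lemma 5]{CFS}.

The obstacle for system \eqref{ode} is that a boundary equilibrium may have a
negative dual slack. A cluster point is therefore not known in advance to be
dual feasible, and the potential centered there is not known to decrease.
Boundary solutions have also been studied recently for discrete methods. In
\cite{Laude}, Laude proved the convergence of Bregman proximal augmented
Lagrangian iterates under an interiority assumption, with ergodic and
subsequential results otherwise. In \cite{Orabona}, Orabona proved the
convergence of optimistic multiplicative weights on a product of simplices. In
\cite{HT}, Hou and Toh analyzed a Bregman alternating direction method for
optimal transport with the help of a strictly complementary dual solution. None
of these results is used here. We deal with the obstacle by the total variation
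estimate in Step 2 of the proof of Theorem \ref{main}. We know of no earlier
source for this step, although we have not compared it in detail with the proofs
in \cite{HT,Orabona}.

Below, $\|\cdot\|$ is the Euclidean norm, $e_i$ is the $i$th unit vector, and
$z_S=(z_1,\dots,z_s)$. We write $z(t)=z(x(t),y(t))$ and often omit the argument
$t$.

Section 2 introduces the potential function and shows that the trajectory is
global and bounded. Section 3 shows that its primal cluster points are optimal.
These two sections condense the corresponding arguments of \cite{QLS}, with full
proofs. Section 4 contains the new convergence proof. Section 5 compares it with
the original one, and Section 6 concludes.

\section{Basic properties of the trajectory of the ODE system (\ref{ode})}

We work under two assumptions.

\begin{assumption}\label{A1}
Problem \eqref{P} has an optimal solution. Its optimal value is denoted by $f^*$.
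\end{assumption}

\begin{assumption}\label{A2}
The gradient of $f$ exists and is locally Lipschitz on $\R^n_{s+}$.
\end{assumption}

Assumption \ref{A2} follows from the $C^2$ hypothesis of \cite{QLS}. The rank
condition on $A$ imposed there is not needed. We use two textbook results.
\begin{itemize}
 \item A locally Lipschitz vector field on an open set has a unique maximal
 solution through each point. If the maximal time is finite, the solution does
 not remain in a compact subset of that set \cite[Chapter II]{Hartman}.
 \item A convex program with a real-valued objective, affine constraints and a
 finite optimal value has Lagrange multipliers
 \cite[Theorem 28.2]{Rockafellar}. That is, $L(y^*,z^*)=f^*$ for some $y^*$ and
 some $z^*\ge0$. We fix such a pair.
\end{itemize}

Consider the augmented Lagrangian, shifted by $f^*$:
\[
 G(x,y)=f(x)-f^*+y^T(Ax-b)+\frac{\sigma_1}{2}\|Ax-b\|^2 .
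\]
It is convex in $x$ with gradient $z(x,y)$, and $G(p,y)=0$ for every optimal
solution $p$ of \eqref{P} and every $y$. On $\R^n_{s+}$ we have
$f(x)+(y^*)^T(Ax-b)\ge\mathcal L(x,y^*,z^*)\ge f^*$, so
\begin{equation}\label{gap}
 G(x,y^*)\ge\frac{\sigma_1}{2}\|Ax-b\|^2\ge0,\qquad x\in\R^n_{s+}.
\end{equation}

For $p\in\R^n_{s+}$ and $x\in\R^n_{s++}$, let
\[
 I_i(x,p)=\int_{p_i}^{x_i}\frac{r-p_i}{w_i(r)}\,dr,\qquad
 I(x,p)=\sum_{i=1}^nI_i(x,p).
\]
Along a solution of \eqref{ode}, the potential function centered at
$(p,q)\in\R^n_{s+}\times\R^m$ is
\[
 V_{p,q}(t)=I(x(t),p)+\frac1{2\sigma_2}\|y(t)-q\|^2 .
\]
Two lemmas give all that we need about it.

\begin{lemma}\label{dist}
Fix $p\in\R^n_{s+}$ and let $x$ range over $\R^n_{s++}$.
\begin{itemize}
 \item[(i)] Each $I_i(x,p)$ is finite and nonnegative, and $I(x,p)\to0$ if and
 only if $x\to p$.
 \item[(ii)] If $I(x,p)$ stays bounded, then $x$ stays bounded, and $x_i$ stays
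 bounded away from zero for each $i\in S$ with $p_i>0$.
\end{itemize}
\end{lemma}

\begin{proof}
If $i>s$, then $I_i=\frac12(x_i-p_i)^2$. If $i\le s$ and $p_i=0$, then
$I_i=x_i^{2-2\gamma}/(2-2\gamma)$. If $i\le s$ and $p_i>0$, then $I_i$ is
continuous in $x_i\in(0,\infty)$, vanishes at $p_i$, and increases strictly as
$x_i$ moves away from $p_i$. It tends to $+\infty$ at both ends, because the
integrand is asymptotic to $-p_ir^{-2\gamma}$ at $0$ and to $r^{1-2\gamma}$ at
$\infty$, with $1\le2\gamma<2$. Both claims follow coordinate by coordinate.
\end{proof}

\begin{lemma}\label{deriv}
Along a solution of \eqref{ode}, every $p\in\R^n_{s+}$ satisfies
\begin{equation}\label{dI}
 \frac{d}{dt}I_i(x(t),p)=(p_i-x_i(t))\,z_i(t),\qquad i=1,\dots,n.
\end{equation}
If $p$ is optimal for \eqref{P}, then for every $q\in\R^m$,
\begin{equation}\label{dV}
 V_{p,q}'(t)\le-G(x(t),q).
\end{equation}
In particular, $V_{p,y^*}$ is nonincreasing for every optimal $p$.
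\end{lemma}

\begin{proof}
The chain rule gives \eqref{dI}. If $p$ is optimal, then $b=Ap$, and the
convexity of $G(\cdot,q)$ gives
\begin{align*}
 V_{p,q}'&=(p-x)^Tz(x,y)+(y-q)^TA(x-p)\\
 &=(p-x)^Tz(x,q)\le G(p,q)-G(x,q)=-G(x,q).
\end{align*}
The last claim follows from \eqref{gap}.
\end{proof}

\begin{theorem}\label{global}
System \eqref{ode} has a unique solution in $\R^n_{s++}\times\R^m$ on
$[t_0,\infty)$, and this solution is bounded.
\end{theorem}

\begin{proof}
The vector field is locally Lipschitz on $\R^n_{s++}\times\R^m$. Let
$[t_0,\alpha)$ be the maximal interval of existence, and let $p$ be optimal.
Since $V_{p,y^*}$ is nonincreasing, Lemma \ref{dist} shows that $x(t)$ and
$y(t)$ are bounded. Hence so is $z(t)$. As $2\gamma\ge1$, there is a constant
$C$ with $|x_i'|\le Cx_i$ for $i\in S$, and so $x_i(t)\ge x_i^0e^{-C(t-t_0)}$.
If $\alpha$ were finite, the solution would remain in a compact subset of
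$\R^n_{s++}\times\R^m$. Therefore $\alpha=\infty$.
\end{proof}

\section{Optimality of the primal cluster points}

Integrating \eqref{dV} identifies the cluster points of $x(t)$. The displayed
estimate below is the Lipschitz case of Barbalat's lemma \cite{SL}.

\begin{theorem}\label{cluster}
Every cluster point $\bar x$ of $x(t)$ as $t\to\infty$ is optimal for \eqref{P}.
Moreover, if $i\in S$ and $p_i>0$ for some optimal solution $p$, then
$\bar x_i>0$.
\end{theorem}

\begin{proof}
Let $p$ be any optimal solution and put $g(t)=G(x(t),y^*)\ge0$. By \eqref{dV},
$\int_{t_0}^\infty g\le V_{p,y^*}(t_0)<\infty$. By Theorem \ref{global}, the
derivative $g'=z(x,y^*)^Tx'$ satisfies $|g'|\le M$ for some $M>0$. Hence
\[
 \frac{g(t)^2}{2M}=\int_0^{g(t)/M}\bigl(g(t)-Mr\bigr)\,dr
 \le\int_t^\infty g\ \longrightarrow\ 0\qquad(t\to\infty).
\]
Thus $G(\bar x,y^*)=0$, with $\bar x\in\R^n_{s+}$. Now \eqref{gap} gives
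$A\bar x=b$, and then $f(\bar x)=f^*$. The second claim follows from Lemma
\ref{dist}(ii), since $I(x(t),p)\le V_{p,y^*}(t_0)$.
\end{proof}

\section{Convergence of the trajectory of the ODE system (\ref{ode})}

Each part of the following theorem implies the corresponding part of
\cite[Theorem 4.3]{QLS}.

\begin{theorem}\label{main}
Under Assumptions \ref{A1} and \ref{A2}, the solution of \eqref{ode} has the
following properties as $t\to\infty$.
\begin{itemize}
 \item[(a)] $(x(t),y(t))$ converges to a point $(\bar x,\bar y)$. In particular,
 all cluster points of $y(t)$ are equally far from any given $\tilde y\in\R^m$.
 \item[(b)] $\bar x$ is optimal for \eqref{P}, and no optimal solution has more
 positive components indexed by $S$.
 \item[(c)] $(y(t),z(t)_S)$ converges to an optimal solution of \eqref{D},
 whether or not a strictly complementary pair exists.
\end{itemize}
\end{theorem}

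\begin{proof}
\emph{Step 1: $x(t)$ converges.}
We take a cluster point whose multiplier is nearest to $y^*$. Put
$\rho(t)=\|y(t)-y^*\|^2/(2\sigma_2)$ and $\ell=\liminf_{t\to\infty}\rho(t)$. By
Theorem \ref{global}, there are times $t_k\to\infty$ such that
$\rho(t_k)\to\ell$ and $(x(t_k),y(t_k))$ has a limit $(\bar x,\bar y)$. By
Theorem \ref{cluster}, $\bar x$ satisfies (b). So $V_{\bar x,y^*}$ is
nonincreasing, and its limit, computed along $t_k$, is $\ell$. Therefore
\begin{equation}\label{Izero}
 \limsup_{t\to\infty}I(x(t),\bar x)
 =\lim_{t\to\infty}V_{\bar x,y^*}(t)-\liminf_{t\to\infty}\rho(t)=0,
\end{equation}
and $x(t)\to\bar x$ by Lemma \ref{dist}(i).

\medskip
\emph{Step 2: $y(t)$ converges.}
Put $\bar z=z(\bar x,\bar y)$, $J=\{i\mid\bar z_i\ne0\}$ and
$v=V_{\bar x,\bar y}$. Then $v(t_k)\to0$, and it suffices to show that
$v(t)\to0$. Suppose not. By Lemma \ref{dist}(i) and the continuity of
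$z(\cdot,\cdot)$, we can fix $0<\varepsilon<\limsup_{t\to\infty}v(t)$ so small
that
\begin{equation}\label{near}
 v(t)\le\varepsilon\quad\Longrightarrow\quad
 |z_i(t)|\ge\tfrac12|\bar z_i|>0\quad\text{for all }i\in J.
\end{equation}
For large $k$ we have $v(t_k)<\varepsilon$, so there is a first time
$\tau_k>t_k$ with $v(\tau_k)=\varepsilon$. On $[t_k,\tau_k]$ we apply, in turn,
\eqref{dV}, the convexity of $G(\cdot,\bar y)$, \eqref{near} and \eqref{dI}:
\begin{equation}\label{key}
 v'\le-G(x,\bar y)\le(\bar x-x)^T\bar z
 \le2\sum_{i\in J}\bigl|(\bar x_i-x_i)z_i\bigr|
 =2\sum_{i\in J}\Bigl|\frac{d}{dt}I_i(x,\bar x)\Bigr| .
\end{equation}
For $i\in J$, the derivative $x_i'=-w_i(x_i)z_i$ does not vanish on this
interval, so $x_i$ is monotone there. Hence $I_i(x(t),\bar x)$ either is
monotone, or decreases to zero and then increases. In both cases its total
variation is at most the sum of its two endpoint values. Integrating \eqref{key}
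thus gives
\[
 \varepsilon-v(t_k)\le2I(x(t_k),\bar x)+2I(x(\tau_k),\bar x).
\]
As $k\to\infty$, the left side tends to $\varepsilon$, while the right side
tends to $0$ by \eqref{Izero}. This contradiction proves (a).

\medskip
\emph{Step 3: the limit is dual optimal.}
By (a), $z(t)\to\bar z$. For $p\in\R^n_{s+}$, \eqref{dI} shows that the
derivative of the nonnegative function $I(x(t),p)$ tends to
$(p-\bar x)^T\bar z$. This forces $(p-\bar x)^T\bar z\ge0$. The choices
$p=\bar x+e_i$ for $i\le s$, $p=\bar x\pm e_i$ for $i>s$, and $p=0$ give
\[
 \bar z_S\ge0,\qquad \bar z_i=0\quad(i>s),\qquad \bar x^T\bar z=0 .
\]
Since $A\bar x=b$, we have $\bar z=\nabla f(\bar x)+A^T\bar y$. So the convex
function $\mathcal L(\cdot,\bar y,\bar z_S)$ has zero gradient at $\bar x$, and
$L(\bar y,\bar z_S)=\mathcal L(\bar x,\bar y,\bar z_S)=f^*$. Every feasible
point $(y,z)$ of \eqref{D} has $L(y,z)\le\mathcal L(\bar x,y,z)\le f^*$. This
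proves (c).
\end{proof}

\section{Discussion}

The two proofs separate once the primal cluster points are known to be optimal.
From that point, \cite[Section 4]{QLS} uses the following arguments.
\begin{enumerate}
 \item The augmented Lagrangian is differentiated along the trajectory. A second
 uniform continuity estimate and a second use of Barbalat's lemma give
 $dx/dt\to0$.
 \item The equidistance property (a) is proved by contradiction. It is combined
 with the equality of supports, and with the continuity of the potential at a
 second cluster point, to show that $x(t)$ converges.
 \item Mangasarian's theorem \cite{Mangasarian} is invoked to show that
 $\nabla f$ is constant on the optimal set.
 \item After a case distinction, strict complementarity is used to build a
 segment of dual optimal solutions. An argument with two tangent circles then
 shows that $y(t)$ has only one cluster point.
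\end{enumerate}
In our proof, item 2 reduces to the single line \eqref{Izero}, and items 1, 3
and 4 are together replaced by Step 2. Only one cluster point is considered, and
nothing about the structure of the dual optimal set is needed.

Removing strict complementarity enlarges the scope of the theorem even for
quadratic programs. The problem
\[
 \min\ \tfrac12x_1^2+x_2\qquad{\rm s.t.}\quad x_2-x_3=0,\quad x\ge0
\]
has the unique solution $x=0$. Its dual optimal solutions are given by
$-1\le y\le0$ and $z=(0,1+y,-y)^T$. Every optimal pair has $x_1=z_1=0$, so
\cite[Theorem 4.3(c)]{QLS} does not apply, whereas Theorem \ref{main}(c) does.

The proof also applies when each $w_i$ is multiplied by a positive constant,
since this only rescales $I_i$. It therefore covers the weighted system in
\cite[Section 6]{QLS}.

\section{Concluding remarks}

The convergence theorem of Qian, Liao and Sun follows from the derivative
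formulas in Lemma \ref{deriv}, a suitable choice of cluster point, and the
monotonicity of the coordinates with nonzero dual slack. The same argument shows
that, for a smooth convex objective, the existence of one optimal solution is
enough for both the primal and the dual trajectory to converge to optimal
solutions. We have not examined whether the total variation estimate extends to
the discrete schemes suggested in \cite{QLS}.

\end{document}
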